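# Near-Optimal Safe Sim-to-Real Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many real episodes are needed to correct an imperfect simulator when every deployed policy must be safe and the data must later support planning for all rewards. Consider a tabular problem with $S$ states, horizon $H$, target accuracy $\epsilon$, and a baseline policy with safety margin $\xi$. Ni and Kamgarpour (2026) spend $\widetilde O(H^5S/(\xi^2\epsilon^2))$ episodes per mismatched transition. We give an efficient algorithm that spends $\widetilde O(H^2S/\epsilon^2+H^4/(\xi^2\epsilon^2))$, plus a lower-order term, and we prove a matching lower bound. The costs of arbitrary rewards and of exact feasibility therefore add rather than multiply. Without a simulator, this gives the minimax rate of reward-free safe reinforcement learning for small $\epsilon$. We also reduce the error caused by residual simulator bias by a factor $H$, to a threshold that we show is sharp. Finally, we lower the cost of locating the mismatch. When the simulator is exact outside the mismatch region and $\xi$ is of order $H$, the whole bound is optimal up to logarithms.

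## 1 Introduction

Simulators let a reinforcement learning (RL) agent avoid expensive trials on a physical system. Where the simulator is wrong, the agent still needs real data, and it must collect them within the system's safety limits. Since tasks change, the same data should serve any reward specified later. Ni and Kamgarpour (2026) formalized this as reward-free learning in a constrained Markov decision process (CMDP). They proved an upper bound and left lower bounds open. This leads to our question:

> *How much real interaction does safe, reward-free correction of a simulator require?*

One line of work determines the cost of arbitrary rewards. With $A$ actions and no constraint, reward-free exploration (Jin et al., 2020) takes $\widetilde\Theta(H^3S^2A/\epsilon^2)$ episodes (Ménard et al., 2021; Ridel and Cohen, 2026). This is $S$ times the cost of a single reward.

A second line determines the cost of returning an exactly feasible policy for a single reward. This is a factor $H^2/\xi^2$ in episodic problems (Liu et al., 2025), following the discounted result of Vaswani et al. (2022). Lu (2026) confines this factor to the constraint-relevant rows of a known factored model. These works do not require safety during learning.

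A third line requires it. Huang et al. (2023) treat reward-free exploration, and Li et al. (2026) treat preference-free multi-objective learning. Ni and Kamgarpour add a simulator, under a separation condition that extends the one Qu et al. (2025) used without constraints.

The guarantees of Huang et al. and of Ni and Kamgarpour estimate all utilities to the fine accuracy that feasibility requires. Even at the optimal unconstrained rate, that approach costs $H^5S^2A/(\xi^2\epsilon^2)$ episodes, so it pays the product of the two factors. We show that the product can be avoided. Our contributions are as follows.

1. We give a safe algorithm whose bound improves each term in the main theorem of Ni and Kamgarpour, under their assumptions (Theorem 4.1). Without a simulator, its leading term is $H^3S^2A/\epsilon^2+H^5SA/(\xi^2\epsilon^2)$.

2. We prove lower bounds (Theorem 4.2). They match the leading term for every size of the mismatch region, and they match the tolerated simulator bias up to a constant. They also hold for unsafe algorithms, so safe exploration costs nothing at leading order.

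3. We show that identity testing locates the mismatch more cheaply than estimation. For margins of order $H$, a mostly exact simulator saves a factor $\sqrt S$ even with no separation condition, and this saving is optimal (Corollary 4.3).

## 2 Problem setting

We use the model of Ni and Kamgarpour (2026).

**Notation.** For distributions $p,q$ on a finite set, let $\mathrm{TV}(p,q)=\frac12\sum|p-q|$ and $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Recall that $\mathrm{TV}\le D$ and $D^2\le \mathrm{KL}$. We write $pF$ for the mean of $F$ under $p$, and $\wedge,\vee$ for minimum and maximum. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\widetilde O(\cdot)$ also hides polylogarithmic factors. We set $1/0=\infty$.

### 2.1 Constrained Markov decision processes

Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$ be the set of triples $x=(h,s,a)$, and let $M=|\mathcal X|=HSA$. A kernel $Q$ assigns a next-state distribution $Q_x$ to each triple. Episodes start at a fixed state $s_1$.

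A policy $\pi$ induces a law $Q^\pi$ on trajectories $(x_1,\dots,x_H,s_{H+1})$, with expectation $\mathbb E_Q^\pi$. The value of a utility $f:\mathcal X\to[0,1]$ is $V_f^{Q,\pi}=\mathbb E^\pi_Q\sum_h f(x_h)$. Our proofs allow randomized, history-dependent policies. Our algorithm deploys only mixtures of two Markov policies.

A constraint utility $c$ and a threshold $\ell$ are known. A policy is *feasible under $Q$* if $V_c^{Q,\pi}\ge\ell$. We write $\mathrm{OPT}_Q(r)$ for the largest $V_r^{Q,\pi}$ among such policies.

### 2.2 Safe sim-to-real transfer

The agent knows a simulator $P^{\rm sim}$ and runs episodes under the unknown real kernel $P$.

**Objective.** Every policy deployed during learning must be feasible under $P$ (*safe exploration*). After stopping, the agent must return, for every reward $r:\mathcal X\to[0,1]$, a Markov policy $\pi^r$ with
$$V_c^{P,\pi^r}\ge\ell,\qquad V_r^{P,\pi^r}\ge \mathrm{OPT}_P(r)-\epsilon .$$
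We call the output *$\epsilon$-accurate* if this holds for all $r$ simultaneously.

We count episodes. Multiplying by $H$ gives the number of sampled transitions.

### 2.3 Assumptions

**Assumption 2.1 (Slater's condition).** The agent knows $\xi\in(0,H]$ and a Markov policy $\pi^0$ with $V_c^{P,\pi^0}\ge\ell+\xi$.

**Assumption 2.2 (Separation).** The agent knows $0\le\epsilon_s\le\sigma_s\le1$ such that $\mathrm{TV}(P_x,P_x^{\rm sim})\in[0,\epsilon_s]\cup[\sigma_s,1]$ for all $x$.

The *mismatch region* is $\mathcal B=\{x:\mathrm{TV}(P_x,P_x^{\rm sim})>\epsilon_s\}$. This agrees with the definition of Ni and Kamgarpour whenever $\epsilon_s<\sigma_s$. Neither $\mathcal B$ nor its size is known. For $\epsilon_s=\sigma_s=0$, Assumption 2.2 holds for every simulator.

## 3 Algorithm design

Algorithm 1 keeps three components of Ni and Kamgarpour's method: a shrinking estimate $\hat{\mathcal B}$ of the mismatch region, a hybrid model, and mixing with the baseline. We change the bonus, the exploration program and the planner, and we add identity tests.

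The algorithm works at two accuracies. The scale $\theta$ controls the error in one fixed value function, and the scale $\eta$ controls the error in the law of whole trajectories. For a sufficiently small absolute constant $\kappa_0\le10^{-3}$, set
$$\theta=\frac{\kappa_0\xi\epsilon}{H^2},\quad L=\log\frac{H}{\kappa_0\epsilon},\quad \eta=\min\Big\{\frac{\kappa_0\epsilon}{HL},\ \sqrt S\,\theta,\ \frac{\kappa_0\xi}{H}\Big\},\quad \eta_0=\eta\wedge\theta. \tag{1}$$
For the upper bound we assume $0<\epsilon\le H$ and $\epsilon\ge C_0H^3\epsilon_s/\xi$, where $C_0=2/\kappa_0$. Then
$$\eta^2\le\theta,\qquad H(\eta+\theta)\le2\kappa_0(\epsilon\wedge\xi),\qquad \eta_0\ge\theta/L,\qquad H\epsilon_s\le\theta/2. \tag{2}$$

> **Algorithm 1: Two-scale safe sim-to-real RL**
>
> 1. Set $\hat{\mathcal B}=\mathcal X$.
> 2. For $t=1,2,\dots$:
>    - Remove from $\hat{\mathcal B}$ every triple satisfying (3).
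>    - Build the hybrid model $\hat P$ and the bonus $b$ using (4).
>    - Solve (6) to obtain $\bar\pi$. If $W(\bar\pi)\le\theta$, leave the loop.
>    - Run one episode, following $\bar\pi$ with probability $\alpha=\theta/(6W(\bar\pi))$ and $\pi^0$ otherwise.
> 3. Given a reward $r$, return the policy (7).
>
> If any of these programs is infeasible, stop and return $\pi^0$.

**Estimating the mismatch region.** Suppose $x$ has been visited $n$ times. Let $P_x^{\rm emp}$ be its empirical transition law, and set
$$\iota_n=\log\big(4M(n+1)^3/\delta\big),\qquad \rho^{\rm emp}(x)=\sqrt{S\iota_n/n}.$$

We also maintain a confidence radius around the simulator. For each $k\ge1$, once $x$ has
$$m_k=\big\lceil C_1\sqrt S\,4^k\log(6Mk^2/\delta)\big\rceil$$
samples, we apply the test of Lemma C.2 to them. It tests $P_x=P^{\rm sim}_x$ against $D(P_x,P_x^{\rm sim})>2^{-k}$. Let $\rho^{\rm sim}(x)$ be the smallest $2^{-k}$ whose test accepted, or $\infty$ if none did.

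The triple leaves $\hat{\mathcal B}$ permanently when
$$\min\big\{\mathrm{TV}(P_x^{\rm emp},P_x^{\rm sim})+\rho^{\rm emp}(x),\ \rho^{\rm sim}(x)\big\}<\sigma_s. \tag{3}$$

**Constructing the hybrid model.** Outside $\hat{\mathcal B}$, set $\hat P_x=P_x^{\rm sim}$ and $b(x)=0$. Inside $\hat{\mathcal B}$, set
$$b(x)=\phi(\rho^{\rm emp}(x),\eta)\wedge\phi(\rho^{\rm sim}(x),\eta_0),\qquad \phi(\rho,w)=1\wedge\Big(\rho^2+\theta\min\Big\{\frac\rho w,\frac{\rho^2}{w^2}\Big\}\Big). \tag{4}$$
Let $\hat P_x=P_x^{\rm emp}$ if the first term of $b(x)$ is strictly smaller, and $\hat P_x=P_x^{\rm sim}$ otherwise.

For large $n$ the bonus decays like $1/n$, as in Ménard et al. (2021). Its linear branch limits the cost of triples that are removed early.

**Computing a safe exploration policy.**

*Step 1: An uncertainty certificate.* Imagine that each visit to $x$ ends the episode with probability $b(x)$. Our certificate is the probability that this happens:
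$$Z=1-\prod_{h=1}^H(1-b(x_h)),\qquad W_Q(\pi)=\mathbb E_Q^\pi Z,\qquad W=W_{\hat P}.$$
This is a soft version of the absorbing state in R-max (Brafman and Tennenholtz, 2002).

**Lemma 3.1.** *On the event $\mathcal E$ of Appendix B.1, the following hold in every iteration, for every policy $\pi$, every trajectory function $F$ with values in $[0,1]$, and both orderings $\{Q,Q'\}=\{P,\hat P\}$:*

*(a)* $\ \mathbb E_{Q'}^\pi F\le2\,\mathbb E_Q^\pi F+104\,W_Q(\pi)+\theta/2$;

*(b)* $\ \mathrm{TV}(P^\pi,\hat P^\pi)\le(\eta+\theta)\,(2+74\,W(\pi)/\theta)$.

*Step 2: A candidate policy.* For $x=(h,s,a)$, define $\mu^\pi(x)=\mathbb E^\pi_{\hat P}[\mathbf 1\{x_h=x\}\prod_{j<h}(1-b(x_j))]$. For every policy, this nonnegative vector satisfies
$$\sum_a\mu(1,s,a)=\mathbf 1\{s=s_1\},\qquad \sum_{a'}\mu(h+1,s',a')=\sum_{x=(h,\cdot,\cdot)}\mu(x)(1-b(x))\hat P_x(s'). \tag{5}$$
Conversely, by induction on $h$, each nonnegative solution of (5) is realized by the Markov policy $\pi_h(a\mid s)\propto\mu(h,s,a)$.

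We have $W(\pi)=\sum_x\mu^\pi(x)b(x)$. Put $\Gamma(\pi)=\sum_x\mu^\pi(x)c(x)$. The candidate solves a linear program in $M$ variables:
$$\bar\pi\in\arg\max\big\{W(\pi):\ \Gamma(\pi)+\xi W(\pi)/\theta\ge\ell-2\xi\big\}. \tag{6}$$

*Step 3: Safety.* The constraint in (6) is optimistic, so $\bar\pi$ may be unsafe. Before termination, its violation is at most $5\xi W(\bar\pi)/\theta$. The weight $\alpha$ lets the baseline's margin absorb this violation.

**Planning.** We return the *safest nearly optimal* policy of the hybrid model:
$$\pi^r\in\arg\max\big\{V_c^{\hat P,\pi}:\ V_r^{\hat P,\pi}\ge\mathrm{OPT}_{\hat P}(r)-\epsilon/3\big\}. \tag{7}$$
This takes two linear programs over occupancy measures (Altman, 1999). In contrast with a fixed tightening of the constraint, (7) leaves a larger margin when safety is cheap in terms of reward.

## 4 Theoretical guarantees

Define the learning cost
$$N=\frac{H^2S}{\epsilon^2}+\frac{H^4}{\xi^2\epsilon^2}+\frac{H^2S}{\xi^2}$$
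and the identification costs
$$I=\frac{H^2S}{\xi\epsilon}+\frac{\sqrt{SN}}{\sigma_s-\epsilon_s},\qquad I_0=\begin{cases}\sqrt S\,\min\Big\{\dfrac{H^2}{\xi\epsilon\sigma_s},\dfrac{H^4}{\xi^2\epsilon^2}\Big\}&\text{if }\epsilon_s=0,\\[2mm] \infty&\text{otherwise.}\end{cases}$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Let $\delta\in(0,1)$ and $\epsilon\in(0,H]$, with $\epsilon\ge C_0H^3\epsilon_s/\xi$. With probability at least $1-\delta$, Algorithm 1 stops after*
$$\widetilde O\Big(|\mathcal B|\,N+(M-|\mathcal B|)\min\{N,I,I_0\}\Big) \tag{8}$$
*episodes and satisfies:*

1. ***Safe exploration.*** *All deployed policies are feasible under $P$.*
2. ***Planning accuracy.*** *The output is $\epsilon$-accurate.*

For comparison, the main theorem of Ni and Kamgarpour assumes $\epsilon\le1$. In episodes, it has the form (8) with $I_0=\infty$ and with $N$ and $I$ replaced by
$$N'=\frac{H^5S}{\xi^2\epsilon^2},\qquad I'=\frac{H^4S}{\xi\epsilon}+\frac{H^2S}{\xi\epsilon(\sigma_s-\epsilon_s)}.$$
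Theorem 4.1 gains the following factors, up to constants and logarithms.

- The learning cost improves by $\min\{H^3/\xi^2,\ HS,\ H^3/\epsilon^2\}$.
- The two identification terms improve by $H^2$ and by $\min\{H/\xi,\sqrt S,H/\epsilon\}$, respectively. When $\epsilon_s=0$, the bound $I_0$ improves on $I'$ by at least $\sqrt S$.
- Their output loses an additional $4H^4\epsilon_s/\xi$ in reward. Our accuracy floor is $O(H^3\epsilon_s/\xi)$.

We now state the lower bounds. Fix $S,A,H,\xi,\epsilon,\epsilon_s,\sigma_s$. Let $T^\star(B)$ be the least $T$ for which some algorithm does the following on every instance that satisfies both assumptions and has $|\mathcal B|\le B$: with probability at least $0.9$, it stops within $T$ episodes and is $\epsilon$-accurate. The algorithm may know $B$ and need not explore safely.

**Theorem 4.2.** *There is an absolute constant $\kappa_1>0$ such that the following holds. Let $S\ge32$, $A\ge2$, $H\ge8\log_2S$, $0<\xi\le H/8$, $0<\epsilon\le\kappa_1$ and $0\le\epsilon_s\le\sigma_s\le1/4$.*

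*(a) For $1\le B\le M$,*
$$T^\star(B)\gtrsim B\Big(\frac{H^2S}{\epsilon^2}+\frac{H^4}{\xi^2\epsilon^2}\Big)+M\sqrt S\min\Big\{\frac H{\epsilon\sigma_s},\frac{H^2}{\epsilon^2}\Big\}+M\min\Big\{\frac{S^{1/4}H^2}{\xi\epsilon\sigma_s},\frac{H^4}{\xi^2\epsilon^2}\Big\}.$$

*(b) If $\epsilon\le\kappa_1H^3\epsilon_s/\xi$, then $T^\star(0)\gtrsim MH^4/(\xi^2\epsilon^2)$.*

Part (b) shows that our accuracy floor is sharp. Below it, every triple must be paid for at the feasibility rate, even when the mismatch region is empty.

**Corollary 4.3.** *In the range of Theorem 4.2, suppose $\epsilon\le\xi\vee(H/\sqrt S)$. The following rates hold whether or not safe exploration is required.*

*(i) Without a simulator, the minimax number of episodes is*
$$\widetilde\Theta\Big(\frac{H^3S^2A}{\epsilon^2}+\frac{H^5SA}{\xi^2\epsilon^2}\Big).$$

*(ii) If $\epsilon_s=0$ and $\xi=\Theta(H)$, then for all $1\le B\le M$ and $\sigma_s\in[0,1/4]$,*
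$$T^\star(B)=\widetilde\Theta\Big(\frac{BH^2S}{\epsilon^2}+M\sqrt S\min\Big\{\frac H{\epsilon\sigma_s},\frac{H^2}{\epsilon^2}\Big\}\Big).$$

*Proof.* The condition on $\epsilon$ makes the third term of $N$ at most one of the other two. For (i), use Theorem 4.1 with any simulator and $\epsilon_s=\sigma_s=0$, and Theorem 4.2 with $B=M$. For (ii), use $I_0$ in (8). ∎

Taking $\sigma_s=0$ in (ii) shows that a simulator can save a factor $\sqrt S$ with no prior information about its errors. This is consistent with the negative result of Qu et al. (2025), which concerns a single reward.

**Proof sketch.** Every episode collects expected bonus of order at least $\theta$. Each triple can supply only a limited total bonus, and this gives (8).

The main difficulty is feasibility. At termination, Lemma 3.1 bounds the constraint error of a general near-feasible policy by $O(H\eta+H\theta)$. This can greatly exceed the affordable uniform margin, which is of order $\xi\epsilon/H$.

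However, the policy (7) maximizes $V_c+\lambda V_r$ for some $\lambda\ge0$. We decompose its constraint value into the optimal constraint value and the action gaps it accumulates. The first part involves one fixed function, so estimating it costs no factor $S$. The second part is essentially at most $\lambda HL$, since otherwise switching to the safest policy would raise $V_c+\lambda V_r$. The constraint error is therefore a small multiple of $\xi\epsilon/H+\lambda\epsilon$. By duality, (7) leaves a margin of at least this order.

Splitting off a fixed reference function is a familiar variance-reduction device (Zhang et al., 2020). Here the Lagrange multiplier controls the remainder. The full proofs are in Appendix B.

## 5 Conclusion and future work

Each mismatched transition costs the sum of a reward-free rate and a feasibility rate, and both terms are necessary. Residual simulator bias can be ignored down to accuracy of order $H^3\epsilon_s/\xi$, and no further.

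**Limitations and future work.** We do not know whether the term $H^2S/\xi^2$ in $N$ is necessary. Our bounds on the identification cost do not match in general when $\xi\ll H$ or $\epsilon_s>0$. The additive rate relies on a single constraint fixed in advance. We have not optimized constants, and we report no experiments.

## Appendix A. Comparison with related work

The table lists leading terms in episodes when no useful simulator is available.

| Work | Reward | Exact feasibility | Safe exploration | Episodes |
|---|---|---|---|---|
| Ménard et al. (2021) | any | no constraint | no constraint | $H^3S^2A/\epsilon^2$ |
| Liu et al. (2025) | fixed | yes | no | $H^5SA/(\xi^2\epsilon^2)$ |
| Huang et al. (2023) | any | yes | yes | $H^7S^2A/(\xi^4\epsilon^2)$ |
| Ni and Kamgarpour (2026) | any | yes | yes | $H^6S^2A/(\xi^2\epsilon^2)$ |
| **This paper (upper and lower)** | any | yes | yes | $H^3S^2A/\epsilon^2+H^5SA/(\xi^2\epsilon^2)$ |

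**Remark.** The entry for Huang et al. uses the rescaling reported by Ni and Kamgarpour. Their framework also permits a new constraint at planning time, which ours does not. Testing a predicted distribution before relearning it is an idea from learning with advice; see Bhattacharyya et al. (2025).

## Appendix B. Proofs

Until $\kappa_0$ is fixed in the proof of Theorem 4.1, the constants hidden by $\lesssim$ and $O(\cdot)$ do not depend on it.

Let $v_h(s)\in[0,H]$ be the optimal value-to-go for the utility $c$ under $P$, with $v_{H+1}=0$. This function does not depend on the data. For $x=(h,s,a)$, define
$$g(x)=v_h(s)-c(x)-P_xv_{h+1}\ge0,\qquad e(x)=(\hat P_x-P_x)v_{h+1}.$$
At every $(h,s)$, some action has $g=0$.

### B.1 Concentration events

We may assume that successive visits to $x$ reveal successive entries of an i.i.d. sequence with law $P_x$. Let $\mathcal E$ be the event that the following hold for all $x=(h,s,a)$ and all $n,k\ge1$.

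- **(E1)** The empirical law $p_n$ of the first $n$ entries satisfies $D^2(p_n,P_x)\le S\iota_n/n$.
- **(E2)** $|(p_n-P_x)v_{h+1}|\le\sqrt{2\,\mathrm{Var}_{p_n}(v_{h+1})\,\iota_n/n}+3H\iota_n/n$.
- **(E3)** Test $k$ accepts if $P_x=P_x^{\rm sim}$, and rejects if $D(P_x,P_x^{\rm sim})>2^{-k}$.

**Lemma B.1.** $\Pr(\mathcal E)\ge1-2\delta/3$.

*Proof.* By Lemma C.1, (E1) fails at $(x,n)$ with probability at most $((n+1)e^{-\iota_n})^S\le\delta/(4M(n+1)^2)$. Similarly, (E2) fails with probability at most $3\delta/(4M(n+1)^3)$. Together these sum to less than $\delta/3$. By Lemma C.2, (E3) fails with total probability at most $\sum_k\delta/(6k^2)<\delta/3$. ∎

The remaining lemmas of Appendices B.2–B.4 hold on $\mathcal E$.

### B.2 Analysis of the hybrid model

Write $D_x=D(\hat P_x,P_x)$, $\mathrm{TV}_x=\mathrm{TV}(\hat P_x,P_x)$ and $\mathrm{Var}_x=\mathrm{Var}_{\hat P_x}(v_{h+1})$.

**Lemma B.2.** *In every iteration, each triple $x$ satisfies:*

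1. $D_x^2\le b(x)$, *or* $\mathrm{TV}_x\le b(x)+\epsilon_s$;
2. $D_x^2\le(\eta^2/\theta)\,b(x)$, *or* $\mathrm{TV}_x\le(1+\eta/\theta)\,b(x)+\epsilon_s$;
3. $|e(x)|\le(\theta/H)\mathrm{Var}_x+4Hb(x)+H\epsilon_s$.

*Proof.* By (E1) and (E3), the left side of (3) is at least $\mathrm{TV}(P_x,P_x^{\rm sim})$. By Assumption 2.2, a removed triple therefore has $\mathrm{TV}_x\le\epsilon_s$. All three claims follow, since $|e(x)|\le H\,\mathrm{TV}_x$. They are also immediate when $b(x)=1$.

Otherwise, let $\rho$ be the radius of the selected estimate. Put $z=\rho/\eta$ if it is the empirical one, and $z=\rho/\eta_0$ if it is the simulator. Then
$$b(x)=\rho^2+\theta(z\wedge z^2),\qquad D_x\le\rho\le\eta z,$$
which proves claim 1. In both cases,
$$|e(x)|\le2\theta z\sqrt{\mathrm{Var}_x}+3Hb(x).$$
For the empirical estimate, this follows from (E2), because $\sqrt{\iota_n/n}=\eta z/\sqrt S\le\theta z$. For the simulator, apply Lemma C.3(a) with $p=\hat P_x$ and $F=v_{h+1}-\hat P_xv_{h+1}$, and use $\rho=\eta_0z\le\theta z$.

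If $z\le1$, then $\theta z^2\le b(x)$. Hence $D_x^2\le(\eta^2/\theta)b(x)$, and AM–GM gives $2\theta z\sqrt{\mathrm{Var}_x}\le(\theta/H)\mathrm{Var}_x+Hb(x)$.

If $z>1$, then $\theta z\le b(x)$. Hence $\mathrm{TV}_x\le(\eta/\theta)b(x)$, and $\mathrm{Var}_x\le H^2/4$ gives $2\theta z\sqrt{\mathrm{Var}_x}\le Hb(x)$. ∎

**Lemma B.3.** *After $n\ge1$ visits to $x$, we have $b(x)\le\theta K_x\iota_n/n$ for each applicable choice below:*

- $K_x=2S/\eta^2$, *for every $x$;*
- $K_x=S/\theta+2S/(\eta(\sigma_s-\epsilon_s))$, *if $x\notin\mathcal B$;*
- $K_x=8C_1\sqrt S/(\eta_0(\sigma_s\vee\eta_0))$, *if $x\notin\mathcal B$ and $\epsilon_s=0$.*

*Proof.* We may assume $x\in\hat{\mathcal B}$. From (4),
$$\phi(\rho,w)\le(1\wedge\rho^2)\Big(1+\frac{\theta}{w(\rho\vee w)}\Big). \tag{9}$$
The first choice follows from (9) and $\eta^2\le\theta$.

If $x\notin\mathcal B$ has not been removed, then (E1) and the failure of (3) give $\sigma_s\le\epsilon_s+2\rho^{\rm emp}(x)$. With (9), this gives the second choice.

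Now suppose also that $\epsilon_s=0$. Then $P_x=P_x^{\rm sim}$, so every completed test accepts. Let $k\le n$ be the number of completed tests. Since $n<m_{k+1}$ and $\log(6M(k+1)^2/\delta)\le\iota_n$,
$$1\wedge\rho^{\rm sim}(x)^2=4^{-k}\le4C_1\sqrt S\,\iota_n/n.$$
The failure of (3) gives $\rho^{\rm sim}(x)\ge\sigma_s$. Apply (9) and use $\eta_0(\sigma_s\vee\eta_0)\le\theta$. ∎

### B.3 Proof of Lemma 3.1

Let $\nu$ be the first $h$ with $\sum_{j\le h}b(x_j)>1$, or $H+1$ if there is none. The event $\{h<\nu\}$ is determined by $x_1,\dots,x_h$. Put $Y=1\wedge\sum_hb(x_h)$. Since $Z\ge1-e^{-Y}\ge Y/2$,
$$\sum_{h<\nu}b(x_h)\le Y,\qquad\mathbf 1\{\nu\le H\}\le Y,\qquad Y\le2Z. \tag{10}$$

Let $a_1\le1\le a_2$. Suppose each triple either satisfies $D_x^2\le a_1b(x)$, in which case we say it has *type one*, or else satisfies $\mathrm{TV}_x\le a_2b(x)+\epsilon_s$.

Define an intermediate trajectory law $R$. Actions follow $\pi$. The transition at step $h$ follows $Q'$ if $h<\nu$ and $x_h$ has type one, and follows $Q$ otherwise. By Lemma C.3(b) and (10),
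$$D^2(Q^\pi,R)\le8a_1\,\mathbb E^\pi_Q\sum_{h<\nu}b(x_h)\le16a_1W_Q(\pi). \tag{11}$$
Lemma C.3(a) then gives $\mathbb E_RY\le2\,\mathbb E^\pi_QY+32W_Q(\pi)\le36W_Q(\pi)$.

Couple $R$ and $Q'^\pi$ maximally at each step. Before time $\nu$, they can first separate only at a triple that is not of type one, and there with probability at most $a_2b(x_h)+\epsilon_s$. Hence
$$\mathrm{TV}(R,Q'^\pi)\le a_2\,\mathbb E_R\sum_{h<\nu}b(x_h)+H\epsilon_s+R(\nu\le H)\le72a_2W_Q(\pi)+\theta/2. \tag{12}$$

For (a), Lemma B.2(1) allows $a_1=a_2=1$. By (11) and Lemma C.3(a), $\mathbb E_RF\le2\,\mathbb E_Q^\pi F+32W_Q(\pi)$. Adding (12) proves the claim.

For (b), take $Q=\hat P$. Lemma B.2(2) allows $a_1=\eta^2/\theta$ and $a_2=1+\eta/\theta$. Therefore
$$\mathrm{TV}(\hat P^\pi,P^\pi)\le4\eta\sqrt{W(\pi)/\theta}+72(\eta+\theta)W(\pi)/\theta+\theta/2.$$
The inequality $4\sqrt y\le2+2y$ completes the proof. ∎

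### B.4 Proof of Theorem 4.1

We first prove three lemmas. Let $\Pi_\xi=\{\pi:V_c^{P,\pi}\ge\ell-\xi\}$, including history-dependent policies.

**Lemma B.4 (Coverage).** *In every iteration, every policy satisfies*
$$|\Gamma(\pi)-V_c^{P,\pi}|\le\xi\,(1+W(\pi)/\theta). \tag{13}$$
*In particular, (6) is feasible. At termination, every $\pi\in\Pi_\xi$ satisfies $W(\pi)\le\theta$ and*
$$|V_f^{P,\pi}-V_f^{\hat P,\pi}|\le(\epsilon\wedge\xi)/6\quad\text{for all utilities }f. \tag{14}$$
*Moreover, every policy feasible under the final $\hat P$ lies in $\Pi_\xi$.*

*Proof.* By definition, $0\le V_c^{\hat P,\pi}-\Gamma(\pi)\le HW(\pi)$. With Lemma 3.1(b), the left side of (13) is at most $H(\eta+\theta)(2+75W(\pi)/\theta)$. Now (2) gives (13).

By (13), every $\pi\in\Pi_\xi$ satisfies the constraint of (6). So does every policy feasible under $\hat P$, because $\xi/\theta\ge H$. At termination all these policies have $W(\pi)\le\theta$. Their value errors are then at most $76H(\eta+\theta)\le(\epsilon\wedge\xi)/6$. This proves the remaining claims. ∎

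In the next two lemmas, $\hat P$, $b$ and $\nu$ are those of the final iteration. For $\pi\in\Pi_\xi$, Lemma 3.1(a) with $F=Z$ gives $W_P(\pi)\lesssim\theta$. Hence, for both orderings $\{Q,Q'\}=\{P,\hat P\}$ and every $F$ with values in $[0,H]$,
$$Q^\pi(\nu\le H)\lesssim\theta,\qquad \mathbb E_{Q'}^\pi F\le2\,\mathbb E_Q^\pi F+O(H\theta),\qquad \mathrm{TV}(Q^\pi,Q'^\pi)\lesssim\eta+\theta. \tag{15}$$
Define the accumulated gap $G=\sum_{h<\nu}g(x_h)$.

**Lemma B.5 (Gap representation).** *For $\pi\in\Pi_\xi$, $Q\in\{P,\hat P\}$ and $y\ge0$,*
$$\big|V_c^{Q,\pi}-v_1(s_1)+\mathbb E_Q^\pi G\big|\lesssim H\theta, \tag{16}$$
$$\mathbb E_Q^\pi(G-y)_+\le H\,Q^\pi(G>y)+O(H\theta). \tag{17}$$

*Proof.* We begin with a total-variance argument in the style of Azar et al. (2013). Let
$$\mathsf E=\mathbb E^\pi_{\hat P}\sum_{h<\nu}|e(x_h)|,\qquad \mathsf V=\mathbb E^\pi_{\hat P}\sum_{h<\nu}\mathrm{Var}_{x_h}.$$
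Lemma B.2(3), (10) and $W(\pi)\le\theta$ give $\mathsf E\le\theta\mathsf V/H+9H\theta$.

Put $u_h=H-v_h\in[0,H]$. Since $c,g\ge0$, we have $\hat P_xu_{h+1}\ge u_h(s)-|e(x)|$ for $x=(h,s,a)$. Thus
$$\mathrm{Var}_x\le\hat P_x(u_{h+1}^2)-u_h(s)^2+2H|e(x)|.$$
Summing over $h<\nu$ and telescoping in expectation gives $\mathsf V\le H^2+2H\mathsf E$. As $\theta\le1/4$, it follows that $\mathsf E\le20H\theta$.

Now let $\tau\le\nu$ be a stopping time for $(x_h)$. Sum the identity
$$c(x_h)+g(x_h)=v_h(s_h)-Q_{x_h}v_{h+1}+(Q_{x_h}-P_{x_h})v_{h+1}$$
over $\tau\le h<\nu$, and take expectations under $Q^\pi$. The first two terms on the right telescope to $v_\tau(s_\tau)-v_\nu(s_\nu)$. The last term contributes $0$ if $Q=P$, and at most $\mathsf E$ in absolute value if $Q=\hat P$. Also,
$$\Big|\sum_{h\ge\nu}c(x_h)-v_\nu(s_\nu)\Big|\le H\,\mathbf 1\{\nu\le H\}.$$
By (15), we conclude that
$$\Big|\mathbb E_Q^\pi\Big[\sum_{h\ge\tau}c(x_h)+\sum_{\tau\le h<\nu}g(x_h)-v_\tau(s_\tau)\Big]\Big|\lesssim H\theta. \tag{18}$$

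Taking $\tau=1$ gives (16). For (17), let $\tau_y$ be the minimum of $\nu$ and the first $h$ with $\sum_{j\le h}g(x_j)>y$. Then $\{\tau_y<\nu\}=\{G>y\}$, and
$$(G-y)_+\le\sum_{\tau_y\le h<\nu}g(x_h),\qquad v_{\tau_y}(s_{\tau_y})\le H\,\mathbf 1\{G>y\}+H\,\mathbf 1\{\nu\le H\}.$$
Apply (18) with $\tau=\tau_y$ and use $c\ge0$. ∎

The next lemma is the step that separates the two costs.

**Lemma B.6 (Constraint error of a Lagrangian maximizer).** *Let $\{Q,Q'\}=\{P,\hat P\}$, let $r$ be any reward, and let $\lambda\ge0$. If $\pi\in\Pi_\xi$ maximizes $V_c^{Q,\cdot}+\lambda V_r^{Q,\cdot}$ over all policies, then*
$$V_c^{Q,\pi}-V_c^{Q',\pi}\lesssim H\theta+\lambda H(L\eta+e^{-L})\le\kappa_0\Big(\frac{\xi\epsilon}H+2\lambda\epsilon\Big).$$

*Proof.* The second inequality follows from (1). We prove the first in two steps.

*Step 1: The gap has a light tail under $Q$.* Fix $y\ge0$. Let $\pi^y$ follow $\pi$ until $\pi$ proposes an action, at some step $h$, that would make $h=\tau_y<\nu$. It discards that action and plays only actions with $g=0$ from step $h$ on.

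Under $P$, this continuation attains the maximal value $v_h(s_h)$. So $V_c^{P,\pi^y}\ge V_c^{P,\pi}$, and hence $\pi^y\in\Pi_\xi$.

Under $Q$, couple the two policies until the switch. The switch occurs exactly when the trajectory of $\pi$ has $G>y$. Therefore
$$\mathbb E_Q^{\pi^y}G\le\mathbb E_Q^\pi(G\wedge y),\qquad V_r^{Q,\pi^y}\ge V_r^{Q,\pi}-H\,Q^\pi(G>y).$$
Let $\psi(y)=\mathbb E_Q^\pi(G-y)_+$. Apply (16) to both policies, and then use the optimality of $\pi$. For an absolute constant $C$,
$$\psi(y)-CH\theta\le V_c^{Q,\pi^y}-V_c^{Q,\pi}\le\lambda H\,Q^\pi(G>y). \tag{19}$$

The function $\psi$ is Lipschitz, with $\psi'(y)=-Q^\pi(G>y)$ almost everywhere. If $\lambda>0$, then (19) shows that $(\psi(y)-CH\theta)e^{y/(\lambda H)}$ is nonincreasing and is at most $\lambda H$ at $y=0$. So, with $y_0=\lambda HL$,
$$\psi(y_0)\le CH\theta+\lambda He^{-L}. \tag{20}$$
If $\lambda=0$, then (20) is (19) at $y=0$.

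*Step 2: Change of model.* If $y_0>H$, then (15) bounds the value difference by $O(H\eta+H\theta)\le O(y_0\eta+H\theta)$, as required.

Otherwise, let $F=(G-y_0)_+\wedge H$, so that
$$G=(G\wedge y_0)+F+(G-y_0-H)_+.$$
By (17), the last term has $Q'^\pi$-mean at most $H\,Q'^\pi(G>y_0+H)+O(H\theta)\le\mathbb E_{Q'}^\pi F+O(H\theta)$. By (15),
$$\mathbb E_{Q'}^\pi F\le2\psi(y_0)+O(H\theta),\qquad \mathbb E_{Q'}^\pi(G\wedge y_0)\le\mathbb E_Q^\pi G+O(y_0\eta+H\theta).$$
With (20), these bounds give $\mathbb E^\pi_{Q'}G-\mathbb E^\pi_QG\lesssim H\theta+y_0\eta+\lambda He^{-L}$. Applying (16) in both models completes the proof. ∎

*Proof of Theorem 4.1.* We work on $\mathcal E$.

**Sample complexity.** Let $Z_t$ be the value of $Z$ on episode $t$, computed with that iteration's bonus. Let $\bar Z_t$ be its conditional mean given the past, before the mixture component is drawn. Set both to zero after termination.

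Lemma 3.1(a) with $Q=P$ and $F=Z$ gives $W(\bar\pi)\le106\,W_P(\bar\pi)+\theta/2$. In every executed episode $W(\bar\pi)>\theta$, so
$$\bar Z_t\ge\alpha W_P(\bar\pi)\ge\alpha W(\bar\pi)/212=\theta/1272.$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{t\le T}(\bar Z_t/2-Z_t)$ is a supermartingale. By Ville's inequality, outside an event of probability $\delta/3$,
$$\sum_{t\le T}\bar Z_t\le2\sum_{t\le T}Z_t+2\log(3/\delta)\quad\text{for all }T.$$

Let $K_x$ be the smallest applicable choice in Lemma B.3. Each choice has $\theta K_x\ge1$, which covers the bonus at the first visit. We have $Z\le\sum_hb(x_h)$, and each triple is visited at most once per episode. So, if $T$ episodes have been executed,
$$\theta T\lesssim\theta\,\iota_T(2+\log T)\sum_xK_x.$$
Thus the algorithm stops, and $T=\widetilde O(\sum_xK_x)$. By (1) and (2), the three choices of $K_x$ are $\widetilde O(N)$, $\widetilde O(I)$ and $\widetilde O(I_0)$. This proves (8). The total failure probability is at most $\delta$.

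**Safe exploration.** In an executed episode, write $w=W(\bar\pi)/\theta>1$. By (6) and (13),
$$V_c^{P,\bar\pi}\ge\ell-3\xi-2\xi w\ge\ell-5\xi w.$$
Since $\alpha=1/(6w)<1/6$, the mixture has constraint value at least $\ell-5\xi/6+(1-\alpha)\xi\ge\ell$.

**Planning accuracy.** Fix any $r$. For $Q\in\{P,\hat P\}$, (14) gives $V_c^{Q,\pi^0}\ge\ell+\xi/2$. Let $\pi_Q^\star$ attain $\mathrm{OPT}_Q(r)$, and let $\pi_Q$ solve (7) with $Q$ in place of $\hat P$. Then $\pi_Q$ is feasible under $Q$, so $\pi_Q\in\Pi_\xi$ by Lemma B.4.

By linear programming duality, there is $\lambda\ge0$ such that $\pi_Q$ maximizes $V_c^{Q,\cdot}+\lambda V_r^{Q,\cdot}$ and
$$\lambda V_r^{Q,\pi_Q}=\lambda\big(\mathrm{OPT}_Q(r)-\epsilon/3\big).$$
Comparing with $\pi_Q^\star$ gives $V_c^{Q,\pi_Q}\ge\ell+\lambda\epsilon/3$.

Next, mix $\pi_Q^\star$ with $\pi^0$, giving $\pi^0$ weight $\epsilon/(3H)$. The mixture satisfies the reward constraint in (7), so $V_c^{Q,\pi_Q}\ge\ell+\xi\epsilon/(6H)$. Averaging the two bounds,
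$$V_c^{Q,\pi_Q}\ge\ell+\frac1{12}\Big(\frac{\xi\epsilon}H+2\lambda\epsilon\Big).$$

Fix $\kappa_0$ so small that the error in Lemma B.6 is at most this margin. Then $\pi^r=\pi_{\hat P}$ is feasible under $P$, and $\pi_P$ is feasible under $\hat P$. Using (14) twice,
$$V_r^{P,\pi^r}\ge\mathrm{OPT}_{\hat P}(r)-\frac\epsilon2\ge V_r^{\hat P,\pi_P}-\frac\epsilon2\ge V_r^{P,\pi_P}-\frac{2\epsilon}3\ge\mathrm{OPT}_P(r)-\epsilon.$$
The event $\mathcal E$ does not involve $r$, so the conclusion holds for all rewards simultaneously. ∎

### B.5 Proof of Theorem 4.2

The constructions combine four known devices:

- the waiting state and tree of Domingues et al. (2021);
- the perturbations of Paninski (2008);
- decoding through rewards, as in Jin et al. (2020) and Ridel and Cohen (2026);
- amplification by a small margin, as in Vaswani et al. (2022).

Part (b) is a constrained counterpart of Theorem 1 of Qu et al. (2025).

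Fix an algorithm as in the definition of $T^\star$, and force it to stop after $T$ episodes. Let $m=\lfloor S/16\rfloor$ and $J=\lceil H/2\rceil$. Throughout, $\kappa_1$ is sufficiently small.

**The instances.** Let $p\in(0,1]$. Under every action, $s_1$ moves to an absorbing state $o$ with probability $1/2$, to a waiting state with probability $p/2$, and to an absorbing sink otherwise.

In the waiting state, the agent may stay or enter a deterministic binary tree of depth $d$, where $S/8<2^d\le S/4$. An *arm* is a triple $(h,\text{leaf},a)$ with $d+3\le h\le\lfloor H/2\rfloor$. The agent can reach any arm from the waiting state. Since $d+2\le H/8$, there are at least $(H/4)(S/8)A=M/32$ arms.

Arm $0$ leads to an absorbing reference state. Another $K\le M/64$ arms are *active*. They lead to $4m$ absorbing outcome states $(y,i,\omega)\in\{\pm1\}\times[m]\times\{\pm1\}$, with laws of the form
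$$q_{u,\Delta,z}(y,i,\omega)=\frac{(1+uy)(1+\Delta\omega z_i)}{4m},\qquad u,\Delta\in[0,1],\quad z\in\{\pm1\}^m.$$
All other triples at leaves lead to the sink. The construction uses at most $S/2+S/4+5\le S$ states, and any unused states are unreachable.

Let $q_0$ be the uniform law on outcomes. Then $\mathrm{TV}(q_{u,\Delta,z},q_0)\ge\Delta/2$. The simulator is exact away from the active arms, and we use it in two ways.

- *Learning setup.* Here $K=B\wedge\lfloor M/64\rfloor$, and the simulator sends active arms to the sink. Exactly $K\le B$ triples differ from the simulator, each at distance $1$.
- *Identification setup.* Here $K=\lfloor M/64\rfloor$, and the simulator uses $q_0$. At most one real arm differs from $q_0$, and it has $\Delta\ge2\sigma_s$.

Both setups satisfy Assumption 2.2 with $|\mathcal B|\le B$. In the *null* instance, all active arms have law $q_0$. *Alternative $(j,z)$* changes only arm $j$, to $q_{u,\Delta,z}$.

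**Lemma B.7.** *Suppose a test based on $T$ episodes is correct with probability at least $0.9$ under the null and under every alternative. Then*
$$T\ge\frac K{20p}\min\{u^{-2},\sqrt m\,\Delta^{-2}\}.$$

*Proof.* Under the null, some arm $j$ is pulled at most $pT/K$ times in expectation. Let $n=\lfloor10pT/K\rfloor$. Consider the event that the test answers "null" and arm $j$ is pulled at most $n$ times. By Markov's inequality, it has probability at least $0.8$ under the null. It has probability at most $0.1$ under each alternative $(j,z)$.

This event depends on arm $j$ only through its first $n$ samples. Hence the uniform mixture $\bar q=\mathbb E_z\,q_{u,\Delta,z}^{\otimes n}$ has $\mathrm{TV}(\bar q,q_0^{\otimes n})\ge0.7$. Since $\chi^2\ge4\,\mathrm{TV}^2$,
$$2.96\le1+\chi^2(\bar q\,\|\,q_0^{\otimes n})=(1+u^2)^n\,\mathbb E_{z,z'}\Big(1+\frac{\Delta^2\langle z,z'\rangle}m\Big)^n\le\exp\Big(nu^2+\frac{n^2\Delta^4}{2m}\Big).$$
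One of the two terms in the exponent is at least $1/2$, which gives the claim. ∎

**The cost of arbitrary rewards.** Take $c\equiv1$, $\ell=0$ and $u=0$, so that every policy has margin $H$. We will choose $p$ and $\Delta\le1/2$ with $pJ\Delta=40\epsilon$.

The reward $r^{j,z}$ pays $1$ for pulling arm $j$ or arm $0$. In each of the last $J$ steps, it also pays $\mathbf 1\{\omega=z_i\}$ at outcome $(y,i,\omega)$, and $1/2+3\Delta/8$ at the reference state. It is zero elsewhere. An arm with law $q_{0,\Delta,z'}$ thus earns
$$J\Big(\frac12+\frac{\Delta\langle z,z'\rangle}{2m}\Big)$$
in expectation over the last $J$ steps.

Say that $(j,z)$ is *selected* if the policy returned for $r^{j,z}$ pulls arm $j$ with probability greater than $1/2$, given that the waiting state is entered. Making choices that lose at least $J\Delta/8$, with conditional probability at least $1/2$, costs at least $pJ\Delta/32>\epsilon$. An $\epsilon$-accurate output therefore has two properties.

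- **(R1)** Suppose arm $j$ has law $q_{0,\Delta,z}$, and either $J\Delta\le1$ or all other active arms have law $q_0$. Then $(j,z)$ is selected, because arm $j$ beats every other choice by at least $J\Delta/8$.
- **(R2)** Suppose arm $j$ has law $q_0$, or law $q_{0,\Delta,z'}$ with $\langle z,z'\rangle\le m/2$. Then $(j,z)$ is not selected, because arm $0$ beats arm $j$ by at least $J\Delta/8$.

In the identification setup, take $\Delta=2\sigma_s\vee(40\epsilon/J)$, so that $p\le1$. Reject the null if some pair is selected. By (R1), (R2) and Lemma B.7,
$$T\gtrsim\frac{M\sqrt S}{p\Delta^2}\gtrsim\frac{M\sqrt S\,H}{\epsilon\Delta}\gtrsim M\sqrt S\min\Big\{\frac H{\epsilon\sigma_s},\frac{H^2}{\epsilon^2}\Big\}. \tag{21}$$

In the learning setup, take $p=1$, so that $J\Delta=40\epsilon\le1$. Give each active arm $j$ the law $q_{0,\Delta,z^j}$, with the $z^j$ independent and uniform. Estimate $z^j$ by any $z$ for which $(j,z)$ is selected, and arbitrarily if there is none. By (R1) and (R2), an accurate output gets less than a quarter of the bits wrong. The expected fraction of wrong bits is therefore at most $0.35$.

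Flipping one bit of $z^j$ changes that arm's law by KL divergence
$$\frac\Delta m\log\frac{1+\Delta}{1-\Delta}\le\frac{3\Delta^2}m.$$
There are at most $T$ pulls in total. By the chain rule, the divergence between the two transcripts, averaged over instances and bits, is at most $3\Delta^2T/(Km)$. Pinsker's and Jensen's inequalities give
$$0.35\ge\frac12\Big(1-\sqrt{3\Delta^2T/(2Km)}\Big).$$
Hence
$$T\gtrsim Km/\Delta^2\gtrsim BH^2S/\epsilon^2. \tag{22}$$

**The cost of exact feasibility.** Let $\beta=4\xi/(H-1)\le1$. At state $o$, action $1$ gives $(r,c)=(1,0)$ and every other action gives $(0,\beta)$. The reward is zero elsewhere.

Let $U^\pi$ be the expected constraint utility collected outside $o$, and let $U^\star=\max_\pi U^\pi$. Then
$$V_c^{P,\pi}=2\xi-\beta V_r^{P,\pi}+U^\pi.$$
The quantity $\beta V_r^{P,\pi}$ ranges over $[0,2\xi]$. It depends only on the policy at $o$, so it is computable without knowing the instance.

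Suppose a known policy has $U^\pi\ge U_0$ in all instances of a family, and that $U^\star\le U_0+\xi$ in all of them. Set $\ell=U_0+\xi$. That policy, modified to avoid action $1$ at $o$, satisfies Assumption 2.1. Moreover, $\beta\,\mathrm{OPT}_P(r)=\xi+U^\star-U_0$. So a feasible and $\epsilon$-optimal policy $\pi$ satisfies
$$U^\star-\beta\epsilon\ \le\ \hat U\ \le\ U^\pi,\qquad\text{where }\hat U=U_0-\xi+\beta V_r^{P,\pi}. \tag{23}$$

Outside $o$, let $c=\mathbf 1\{y=1\}$ at outcome states during the last $J$ steps, and $c=0$ otherwise. Take $U_0=pJ/4$, and choose $p,u$ with
$$pu=u_0,\qquad u_0=8\beta\epsilon/J=\Theta(\xi\epsilon/H^2).$$
Pulling any fixed active arm guarantees $U^\pi\ge U_0$. We have $U^\star=U_0$ under the null, and $U^\star=U_0+2\beta\epsilon\le U_0+\xi$ under each alternative. By (23), rejecting the null when $\hat U>U_0$ is a test to which Lemma B.7 applies.

In the learning setup, take $p=1$ and $\Delta=0$. Then
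$$T\gtrsim B/u_0^2\gtrsim BH^4/(\xi^2\epsilon^2). \tag{24}$$

In the identification setup, take $\Delta=2\sigma_s$, $u=u_0\vee(\Delta m^{-1/4})$ and $p=u_0/u$. The minimum in Lemma B.7 equals $u^{-2}$, so
$$T\gtrsim\frac M{u_0u}\gtrsim M\min\Big\{\frac{S^{1/4}H^2}{\xi\epsilon\sigma_s},\frac{H^4}{\xi^2\epsilon^2}\Big\}. \tag{25}$$
Averaging (21), (22), (24) and (25) proves part (a).

**The cost of residual bias.** Keep the state $o$ and its utilities. With the remaining probability $1/2$, let $s_1$ move to one of $m$ *live* states, chosen uniformly.

At each step $2\le h\le\lfloor H/2\rfloor$, every live state $s$ has a hidden action $z_{h,s}$. The hidden actions are independent and uniform. Action $a$ leads to the sink with probability $1/H-\zeta\mathbf 1\{a=z_{h,s}\}$, and otherwise to a uniform live state, where
$$\zeta=320\beta\epsilon/H^2=\Theta(\xi\epsilon/H^3).$$
In the last $J$ steps, live states are absorbing and have $c=1$. Everywhere else outside $o$, we set $c=0$.

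The simulator is the same model with $\zeta=0$. For small $\kappa_1$, the hypotheses give $\zeta\le\epsilon_s$ and $\zeta\le1/(2H)$. In particular, $\mathcal B=\emptyset$.

For a Markov policy $\pi$,
$$U^\pi=\frac J2\prod_{h=2}^{\lfloor H/2\rfloor}\Big(1-\frac1H+\frac\zeta m\sum_s\pi_h(z_{h,s}\mid s)\Big).$$
Let $U_0$ be this expression at $\zeta=0$. Every policy has $U^\pi\ge U_0$, and $U^\star-U_0\le H^2\zeta/8\le\xi$. Thus (23) applies.

Let $\mathrm{err}(\pi)$ be the average of $1-\pi_h(z_{h,s}\mid s)$ over these pairs $(h,s)$. The product has at least $H/4$ factors, and every subproduct is at least $(1-1/H)^{H/2}\ge1/2$. Telescoping gives
$$U^\star-U^\pi\ge\frac{H^2\zeta}{32}\,\mathrm{err}(\pi)=10\beta\epsilon\,\mathrm{err}(\pi).$$
By (23), an accurate output has $\mathrm{err}\le0.1$. Hence $\mathbb E\,\mathrm{err}\le0.2$.

Now fix $(h,s)$ and all the other hidden actions. Compare each value of $z_{h,s}$ with the model that has no hidden action at $(h,s)$. In that model, $(h,s)$ is visited at most $T/m$ times in expectation. Each play of the affected action contributes KL divergence at most $4H\zeta^2$. By Pinsker's and Jensen's inequalities,
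$$\mathbb E\,\pi_h(z_{h,s}\mid s)\le\frac1A+\sqrt{\frac{2H\zeta^2T}{mA}}.$$
The left side averages to at least $0.8$ over $(h,s)$, and $A\ge2$. Therefore
$$T\gtrsim\frac{mA}{H\zeta^2}\gtrsim\frac{MH^4}{\xi^2\epsilon^2},$$
which proves part (b). ∎

## Appendix C. Supporting lemmas

**Lemma C.1.** *Let $p_n$ be the empirical law of $n$ i.i.d. samples from a distribution $p$ on $S$ points, and let $t>0$.*

*(a) (Cover and Thomas, 2006, Theorem 11.2.1.)* $\Pr\big(\mathrm{KL}(p_n\|p)>t/n\big)\le(n+1)^Se^{-t}$.

*(b) (Audibert et al., 2009, Theorem 1.) For a fixed function $F$ with values in $[0,H]$, with probability at least $1-3e^{-t}$,*
$$|p_nF-pF|\le\sqrt{2\,\mathrm{Var}_{p_n}(F)\,t/n}+3Ht/n.$$

**Lemma C.2** (Daskalakis et al., 2018, Theorem 1, amplified by majority vote). *There are an absolute constant $C_1\ge1$ and a polynomial-time test with the following property. It receives a distribution $q$ on $S$ points, parameters $\rho,\delta'\in(0,1/2]$, and $\lceil C_1\sqrt S\rho^{-2}\log(1/\delta')\rceil$ samples from $p$. With probability at least $1-\delta'$, it accepts if $p=q$ and rejects if $D(p,q)>\rho$.*

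Part (b) of the last lemma is the subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2024, Lemma D.2). We include a proof for completeness.

**Lemma C.3.** *(a) For all $p,q,F$,*
$$|qF-pF|\le2D(p,q)\sqrt{p(F^2)}+D^2(p,q)\|F\|_\infty.$$
*In particular, $qF\le2\,pF+2D^2(p,q)$ if $F$ takes values in $[0,1]$.*

*(b) Let $\mathbb P,\mathbb Q$ be laws of a finite-valued sequence $(\omega_1,\dots,\omega_n)$. Let $p_i,q_i$ be the conditional laws of $\omega_i$ given the past. Then*
$$D^2(\mathbb P,\mathbb Q)\le8\,\mathbb E_{\mathbb P}\sum_iD^2(p_i,q_i).$$

*Proof.* For (a), write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and apply Cauchy–Schwarz. The second claim follows by AM–GM.

For (b), take all expectations under $\mathbb P$. Let
$$X_i=\prod_{j\le i}\sqrt{q_j(\omega_j)/p_j(\omega_j)},\qquad a_i=\tfrac12D^2(p_i,q_i),\qquad a=\mathbb E\sum_ia_i.$$
The conditional mean of $X_i$ is $X_{i-1}(1-a_i)$, the process $X_i^2$ is a supermartingale, and $D^2(\mathbb P,\mathbb Q)=2(1-\mathbb EX_n)$.

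Let $\tau$ be the first $i$ with $X_i\ge3$, or $n$ if there is none. Then
$$1-\mathbb EX_\tau=\mathbb E\sum_{i\le\tau}X_{i-1}a_i\le3a.$$
Since $\mathbb EX_\tau^2\le1$, it follows that $\mathbb E(X_\tau-1)^2\le6a$. For $y\ge3$ we have $y\le\frac34(y-1)^2$, so
$$\mathbb E(X_\tau-X_n)\le\mathbb E\big[X_\tau\mathbf 1\{X_\tau\ge3\}\big]\le4.5a.$$
Hence $D^2(\mathbb P,\mathbb Q)\le15a$, which proves (b). ∎
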